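# Solving the split inclusion problem between Lebesgue spaces at the Hilbert space rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the worst-case cost of the split inclusion problem between Lebesgue spaces. The two maximal monotone operators are given by a relative resolvent and a metric resolvent with fixed parameters, and $L^a$ carries the duality mapping of exponent $\max\{a,2\}$. Accuracy is measured by the distance to the graph of the first operator and by the resolvent residual of the second. For every pair $L^a,L^b$ with $1<a,b<\infty$, accuracy $\varepsilon$ is reached with $O(\varepsilon^{-2})$ evaluations, as in Hilbert spaces, and the operator norm need not be known. If $b\ge2$, the first space may be any reflexive, smooth and strictly convex Banach space. When the first space is infinite dimensional, no deterministic algorithm has a better worst-case order.

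**Keywords and Phrases:** Split inclusion problem, maximal monotone operator, metric resolvent, relative resolvent, oracle complexity.

**2020 AMS Mathematics Subject Classification:** 47H05, 47J25, 65J15, 90C60.

## 1 Introduction

Let $E_1,E_2$ be real Banach spaces, $A:E_1\to E_2$ a bounded linear operator, and $B_i:E_i\to2^{E_i^*}$ maximal monotone operators. The split inclusion problem (SIP), posed in Hilbert spaces by Moudafi [16] and Byrne *et al.* [4], is to find $x^*\in E_1$ with

$$0\in B_1x^*\quad\text{and}\quad 0\in B_2(Ax^*).\tag{1.1}$$

We write $\Omega$ for its solution set. Normal cones give the split feasibility problem of Censor and Elfving [5], and subdifferentials give a pair of minimization problems. In general there is no function to minimize, and the operators are known only through their resolvents.

In Hilbert spaces, the method of [4] is

$$x_{n+1}=(I+B_1)^{-1}\big(x_n-\gamma A^*(I-(I+B_2)^{-1})Ax_n\big).$$

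It produces a residual of size $\varepsilon$ within $O(\varepsilon^{-2})$ steps. Step sizes of the type introduced by López *et al.* [15] avoid the use of $\|A\|$.

For $p$-uniformly convex spaces, algorithms were given by Bello Cruz and Shehu [2] and by Cholamjiak *et al.* [6]. The latter use the step

$$z_n=N^{B_1}J_1^{-1}\big(J_1v_n-\gamma_nA^*J_2(I-M^{B_2})Av_n\big),\tag{1.2}$$

where $J_1,J_2$ are duality mappings, $N^{B_1}$ is a relative resolvent and $M^{B_2}$ is a metric resolvent. Seeking faster convergence, Kumar and Tamrakar [13] combined (1.2) with inertia and shrinking projections, and included a fixed point constraint. Their theorem concerns strong convergence and gives no rate. The Fejér-type inequality behind (1.2) bounds a sum of $p$-th powers of residuals, so in $L^p$, $p>2$, it guarantees $O(\varepsilon^{-p})$ steps. We know of no better published bound for general $B_1,B_2$. The Banach space primal-dual method of Hohage and Homann [12] requires $E_1$ and $E_2^*$ to be 2-uniformly convex, which excludes $L^p\to L^p$ for $p\ne2$.

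We ask how fast (1.1) can be solved with the four mappings in (1.2). An *evaluation* is one application of $N^{B_1}$, $M^{B_2}$, $A$ or $A^*$. Accuracy is measured by

$$\operatorname{res}(x)=\max\Big\{\inf_{g\in B_1z}\max\{\|x-z\|,\|g\|\},\ \|Ax-M^{B_2}Ax\|\Big\},\tag{1.3}$$

where the infimum runs over the graph of $B_1$. All spaces are reflexive, smooth and strictly convex, and $\Omega\neq\emptyset$. We prove the following.

1. If $E_2=L^r$, $2\le r<\infty$, with the duality mapping of exponent $r$, then $O(\varepsilon^{-2})$ evaluations give $\operatorname{res}(x)\le\varepsilon$. Neither uniform convexity nor uniform smoothness of $E_1$ is needed (Theorem 3.4).
2. The same holds for all pairs $L^a\to L^b$, $1<a,b<\infty$, with duality mappings of exponents $\max\{a,2\}$ and $\max\{b,2\}$. No bound on $\|A\|$ or on a solution has to be known (Corollary 3.6).
3. If $E_1$ is infinite dimensional, $E_2\neq\{0\}$, and $J_1$ has exponent at least 2, every deterministic algorithm needs order $\varepsilon^{-2}$ evaluations in the worst case (Theorem 5.1).

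Thus the exponent $p$ is not intrinsic to the problem. Section 4 treats several operators and, for $L^p\to L^p$ with $p\ge2$, obtains strong convergence at the price of an arbitrarily slowly growing factor. We do not treat the additional fixed point constraint of [13].

The main algorithm has an outer loop and two inner loops, and it draws on several known ideas. The inner loops use Halpern's anchoring [11], an error criterion in the spirit of Solodov and Svaiter [21], and Frank–Wolfe steps as in the sliding method of Lan and Zhou [14]. The outer loop uses predictions [19] and a growing diagonal weight [8]. Letting one variable set the geometry of the other goes back to Sherman's area convexity [20]. We pay for the weight by a clipping rule, suggested by pathwise proofs of Doob's inequality [1] and by Burkholder's method in online learning [10].

## 2 Preliminaries

Every Banach space below is real, reflexive, smooth and strictly convex. For $s>1$, the duality mapping $J_E^s$ is the derivative of $\frac1s\|\cdot\|^s$. It is a bijection of $E$ onto $E^*$, and $s'$ denotes the conjugate exponent.

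Fix $p,r\in[2,\infty)$ and put $J_1=J^p_{E_1}$, $J_2=J^r_{E_2}$. The Bregman distance on $E_1$ is

$$\Delta_1(x,z)=\tfrac1{p'}\|x\|^p-\langle J_1x,z\rangle+\tfrac1p\|z\|^p,$$

and $\Delta_2$ is defined on $E_2$ in the same way with $r$. Both are nonnegative and convex in the second variable, and

$$\langle J_ix-J_ix',x'-z\rangle=\Delta_i(x,z)-\Delta_i(x',z)-\Delta_i(x,x').\tag{2.1}$$

The mappings

$$R=(J_1+B_1)^{-1},\qquad N^{B_1}=RJ_1,\qquad M=M^{B_2}=(I+J_2^{-1}B_2)^{-1}$$

are single-valued and everywhere defined (see [7]). Thus $\xi-J_1R\xi\in B_1R\xi$ and $J_2(y-My)\in B_2My$. The resolvent parameters are fixed and have been absorbed into $B_1,B_2$.

If $x_k\rightharpoonup x$ and $\operatorname{res}(x_k)\to0$, then $x\in\Omega$, because maximal monotone graphs are sequentially weak-strong closed.

The first lemma is a form of the transportation formula for enlargements [3].

**Lemma 2.1.** *Let $B$ be maximal monotone on $E$, let $g_i\in By_i$, and let $\beta_i\ge0$ have sum 1. Put*

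$$\bar y=\sum\beta_iy_i,\qquad \bar g=\sum\beta_ig_i,\qquad \eta=\sum\beta_i\langle g_i,y_i-\bar y\rangle.$$

*Then $\eta\ge0$. Suppose that $s\ge2$, $\varepsilon>0$, $\|x-\bar y\|\le\varepsilon$, $\|\bar g\|\le\varepsilon^{s-1}$ and $\eta\le\varepsilon^s$. Then the point $y$ with $J_E^s(x-y)\in By$ satisfies $\|x-y\|\le3\varepsilon$.*

*Proof.* We have $2\eta=\sum_{i,j}\beta_i\beta_j\langle g_i-g_j,y_i-y_j\rangle\ge0$. With $g=J^s_E(x-y)$,

$$0\le\sum\beta_i\langle g-g_i,y-y_i\rangle=\langle g-\bar g,y-\bar y\rangle+\eta.$$

Hence $\tau=\|x-y\|/\varepsilon$ satisfies $\tau^s\le\tau^{s-1}+\tau+2$, which forces $\tau\le3$. $\square$

Each algorithm below returns an average $x$ of points in the graph of $B_1$. With $\bar g$ and $\eta_1$ the corresponding quantities of Lemma 2.1, the case $s=2$ gives the computable bound

$$\operatorname{res}(x)\le\operatorname{cert}(x):=\max\{3\sqrt{\eta_1},\ 3\|\bar g\|,\ \|Ax-MAx\|\}.\tag{2.2}$$

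For a differentiable convex $\Phi$, write $D_\Phi(\zeta,u)=\Phi(u)-\Phi(\zeta)-\langle\nabla\Phi(\zeta),u-\zeta\rangle$. When $E_2=L^r$, put

$$\Psi(y)=\tfrac1r\|y\|^r,\qquad Q_b(v)=\int\big(|b|^{r-2}v^2+|v|^r\big),$$

with $|b|^0=1$.

**Lemma 2.2.** *Let $E_2=L^r$. The following hold with positive constants depending only on $r$ and on the indicated parameter.*

1. *$c_0Q_b(v)\le\Delta_2(b,b+v)\le CQ_b(v)$.*
2. *$Q_b(v)$ is nondecreasing in $|b|$ and $|v|$, and $Q_b(v+v')\le2^{r-1}(Q_b(v)+Q_b(v'))$.*
3. *If $|b|\le|m|+|b'|$ and $\delta>0$, then $Q_b(v)\le C_\delta Q_m(v)+\delta\|b'\|^r$.*
4. *$D_{Q_m}(\zeta,u)\ge c_1Q_m(u-\zeta)$, where $c_1\le1$. If $\|\zeta\|,\|u\|\le L$, then*
$$\|\nabla Q_m(\zeta)\|\le C_L(1+\|m\|^{r-2}),\qquad D_{Q_m}(\zeta,u)\le C_L(1+\|m\|^{r-2})\|u-\zeta\|^2.$$

*Proof.* The integrand of $\Delta_2(b,b+v)$ is $(r-1)v^2\int_0^1(1-\tau)|b+\tau v|^{r-2}d\tau$. The last integral is continuous and positive on $\mathbb R^2\setminus\{0\}$ and homogeneous of degree $r-2$. This gives (1). Part (2) follows from convexity. Part (3) follows from $|b|^{r-2}\le2^{r-2}(|m|^{r-2}+|b'|^{r-2})$ and Young's inequality. For (4), use

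$$D_{Q_m}(\zeta,u)=\int|m|^{r-2}(u-\zeta)^2+r\Delta_2(\zeta,u),$$

part (1) and Hölder's inequality. $\square$

## 3 Main results

Until Corollary 3.6 we assume

$$\|A\|\le1,\qquad\text{and some }x^*\in\Omega\text{ has }\|x^*\|\le1.\tag{3.1}$$

We first take $E_2=L^r$. Fix an integer $n\ge1$ and constants $\kappa>0$, $\mu\in(0,1]$.

Call a pair $(y,\rho)\in E_2\times E_2$ *admissible* if $J_2(\rho/n)\in B_2y$.

**Procedure I.** Given $c\in E_2$ and an admissible pair $(y,\rho)$, replace the pair by

$$y^+=M\big(y+\tfrac1n(c-y)\big),\qquad \rho^+=c-y-n(y^+-y)$$

as long as $\Delta_2(\rho,c-y)>1/n$.

**Lemma 3.1.** *The new pair is admissible, and $\Delta_2(\rho^+,c-y^+)\le(1-\frac1n)\Delta_2(\rho,c-y)$. If the initial value of $\Delta_2(\rho,c-y)$ is $G$, the procedure stops after at most $1+n\log^+(nG)$ steps.*

*Proof.* The vector $\rho^+/n$ is the argument of $M$ minus its value, so the new pair is admissible. Put $h=c-y$. Since $h-\rho^+=n(y^+-y)$, monotonicity gives $\langle J_2\rho^+-J_2\rho,h-\rho^+\rangle\ge0$. By (2.1), $\Delta_2(\rho^+,h)\le\Delta_2(\rho,h)$. Finally, $c-y^+=(1-\frac1n)h+\frac1n\rho^+$, and the convex function $\Delta_2(\rho^+,\cdot)$ vanishes at $\rho^+$. $\square$

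**Procedure II.** The input consists of $a\in E_1$, a function $\Phi=\kappa Q_m$ and $b\in E_2^*$. Put

$$\sigma=\frac{2\mu}{n+1},\qquad\beta_k=\frac{2k}{n(n+1)},\qquad z_0=a,\qquad\zeta_1=0.$$

For $k=1,\dots,n$, compute

$$\begin{cases}v_k=\sigma A^*(b-\nabla\Phi(\zeta_k)),\\ z_k=R\big(\frac{k-1}kJ_1z_{k-1}+\frac1kJ_1a+v_k\big),\\ \zeta_{k+1}=\zeta_k+\frac2{k+1}(Az_k-\zeta_k).\end{cases}$$

Return $a^+=z_n$, $\bar z=\sum\beta_kz_k$, $u=\zeta_{n+1}=A\bar z$, $\hat u=\sum\beta_k\zeta_k$ and the affine function

$$\ell(y)=\sum\beta_k\big[\Phi(\zeta_k)+\langle\nabla\Phi(\zeta_k),y-\zeta_k\rangle\big].$$

Let $g_k\in B_1z_k$ be the argument of $R$ minus $J_1z_k$, and set

$$S(z)=\frac1\sigma\sum_{k=1}^n\beta_k\langle g_k,z_k-z\rangle,\qquad e=\sum_{k=1}^n\frac{k(k+1)}{n(n+1)}D_\Phi(\zeta_k,\zeta_{k+1}).$$

**Lemma 3.2.** *For all $z\in E_1$, $y\in E_2$ and $k\le n$,*

$$\sum_{i\le k}\big[i\langle g_i-v_i,z_i-z\rangle+\Delta_1(a,z_i)\big]\le k\big[\Delta_1(a,z)-\Delta_1(z_k,z)\big],\tag{3.2}$$

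$$S(z)+\Phi(u)-\ell(Az)-\langle b,u-Az\rangle+[\Phi(u)-\ell(u)]\le\frac{\Delta_1(a,z)-\Delta_1(a^+,z)}\mu+2e,\tag{3.3}$$

$$\Phi(y)-\ell(y)\ge c_1\Phi(y-\hat u).\tag{3.4}$$

*Proof.* By construction,

$$i(g_i-v_i)=(i-1)(J_1z_{i-1}-J_1z_i)+(J_1a-J_1z_i).\tag{3.5}$$

Pair this with $z_i-z$, apply (2.1) twice and sum over $i$. This proves (3.2).

Next,

$$k(k+1)\Phi(\zeta_{k+1})=(k-1)k\,\Phi(\zeta_k)+2k\big[\Phi(\zeta_k)+\langle\nabla\Phi(\zeta_k),Az_k-\zeta_k\rangle\big]+k(k+1)D_\Phi(\zeta_k,\zeta_{k+1}).$$

Summation gives

$$\sum\beta_k\langle\nabla\Phi(\zeta_k),Az_k-Az\rangle=\Phi(u)-\ell(Az)-e.$$

Since $\beta_i\le2/n$, convexity gives $\frac1n\sum\Delta_1(a,z_i)\ge\frac12\Delta_1(a,\bar z)$. Take $k=n$ in (3.2) and divide by $n\mu$. As $i/(n\mu)=\beta_i/\sigma$, we get

$$S(z)+\Phi(u)-\ell(Az)-\langle b,u-Az\rangle+\frac{\Delta_1(a,\bar z)}{2\mu}\le\frac{\Delta_1(a,z)-\Delta_1(a^+,z)}\mu+e.$$

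By Lemma 2.1, $S(\bar z)\ge0$. So the choice $z=\bar z$ shows that $\Phi(u)-\ell(u)\le\frac1{2\mu}\Delta_1(a,\bar z)+e$. Inserting this in the last display proves (3.3).

Finally, $\Phi(y)-\ell(y)=\sum\beta_kD_\Phi(\zeta_k,y)$. Lemma 2.2(4) and Jensen's inequality give (3.4). $\square$

**Algorithm 3.3.** *Put $a_0=0$, $\ell_0=0$, $m_{-1}=m_0=\theta_0=\hat u_0=0$, $y_0=M0$ and $\rho_0=-ny_0$. For $t=1,\dots,n$:*

1. *Apply Procedure I to $c_t=\theta_{t-1}+\hat u_{t-1}$, starting from $(y_{t-1},\rho_{t-1})$. Call the result $(y_t,\rho_t)$ and put $w_t=J_2\rho_t$.*
2. *Apply Procedure II to $a_{t-1}$, $\Phi_t=\kappa Q_{m_{t-1}}$ and $b=\nabla\ell_{t-1}-w_t$. Call the results $a_t,\bar z_t,u_t,\hat u_t,\ell_t$.*
3. *Compute pointwise*
$$\begin{cases}s_t=\theta_{t-1}+u_t-y_t,\\ m_t=m_{t-1}+\frac12(|s_t|-m_{t-1})_+,\\ \theta_t=\max\{-m_t,\min\{s_t,m_t\}\}.\end{cases}$$

*Return $x=\frac1n\sum_{t=1}^n\bar z_t$.*

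The function $\theta_t$ accumulates the discrepancies $u_t-y_t$, and $m_t$ is an increasing envelope of $|\theta_t|$. Whenever the envelope grows, clipping releases the energy that pays for the larger weight in $\Phi_{t+1}$.

**Theorem 3.4.** *Let $E_2=L^r$ and assume (3.1). There are constants $\kappa,\mu,C$, depending only on $p$ and $r$, such that for every $n$ Algorithm 3.3 uses at most $Cn^2$ evaluations and returns $x$ with*

$$\|x\|\le C,\qquad\operatorname{res}(x)\le\operatorname{cert}(x)\le C/n.$$

*Proof.* Write $S_t,e_t$ for the quantities $S,e$ of the $t$-th call of Procedure II. The proof has five steps. In the first three, constants do not depend on $\mu$.

**Step 1: Estimates in $E_2$.** Where $|s_t|>m_{t-1}$, the number $m_t=|\theta_t|$ is the midpoint of $m_{t-1}$ and $|s_t|$. Elsewhere $m_t=m_{t-1}$ and $\theta_t=s_t$. Therefore

$$|\theta_t|\le m_t,\qquad|s_t-\theta_t|=m_t-m_{t-1},\qquad\Psi(s_t)\ge\Psi(\theta_t)+\Psi(m_t)-\Psi(m_{t-1}).\tag{3.6}$$

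The definition of $\Delta_2$ gives the identity

$$\langle w_t,y_t-u_t\rangle+\Psi(s_t)-\Psi(\theta_{t-1})+\Delta_2(\rho_t,\theta_{t-1})=\Delta_2(\rho_t,s_t).\tag{3.7}$$

Put $d_t=u_t-\hat u_{t-1}$, so that $s_t=c_t-y_t+d_t$. The stopping rule of Procedure I and Lemma 2.2(1),(2) give

$$\Delta_2(\rho_t,s_t)\le C/n+CQ_{\rho_t}(d_t).$$

We have $|\rho_t|\le m_{t-2}+b'$ with $b'=(m_{t-1}-m_{t-2})+|\rho_t-\theta_{t-1}|$, and

$$\|b'\|^r\le C\big[\Psi(m_{t-1})-\Psi(m_{t-2})+\Delta_2(\rho_t,\theta_{t-1})\big].$$

Lemma 2.2(3), with $\delta$ small, yields $K=K(r)$ such that

$$\Delta_2(\rho_t,s_t)\le\frac Kn+KQ_{m_{t-2}}(d_t)+\tfrac12\Delta_2(\rho_t,\theta_{t-1})+\tfrac14\big[\Psi(m_{t-1})-\Psi(m_{t-2})\big].\tag{3.8}$$

We fix $\kappa=(K+1)/c_1$.

**Step 2: An energy inequality.** Inequality (3.3) reads

$$\begin{aligned}S_t(z)&+\langle w_t,u_t-Az\rangle+[\Phi_t(u_t)-\ell_{t-1}(u_t)]+[\Phi_t(u_t)-\ell_t(u_t)]\\&\le\ell_t(Az)-\ell_{t-1}(Az)+\tfrac1\mu\big[\Delta_1(a_{t-1},z)-\Delta_1(a_t,z)\big]+2e_t.\end{aligned}\tag{3.9}$$

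By $\Phi_t\ge\Phi_{t-1}$ and (3.4), the first bracket is at least $(K+1)Q_{m_{t-2}}(d_t)$. For $t=1$ this holds because $\ell_0=0$ and $d_1=u_1$. The second bracket is at least $Q_{m_{t-1}}(u_t-\hat u_t)$. Define

$$\Gamma_t(z)=S_t(z)+\langle w_t,y_t-Az\rangle,$$

$$P_t=\tfrac12\Delta_2(\rho_t,\theta_{t-1})+Q_{m_{t-2}}(d_t)+Q_{m_{t-1}}(u_t-\hat u_t).$$

Add (3.7) and (3.9), use (3.6) and (3.8), and sum. By Lemma 2.2(3),

$$\ell_t(Az)\le\Phi_t(Az)\le\tfrac14\Psi(m_t)+C\|z\|^r.$$

We obtain, for all $z\in E_1$ and $t\le n$,

$$\sum_{i\le t}\big(\Gamma_i(z)+P_i\big)+\tfrac12\Psi(m_t)+\frac{\Delta_1(a_t,z)}\mu\le\frac{\|z\|^p}\mu+C(1+\|z\|^r)+2\sum_{i\le t}e_i.\tag{3.10}$$

Monotonicity of $B_1$ and $B_2$ gives $\Gamma_i(x^*)\ge0$.

**Step 3: Boundedness.** Choose $L\ge1$ such that $\frac1{p'}\tau^p-\tau^{p-1}>3+\tau$ for all $\tau>L$. We show by induction that, for small $\mu$, all points $z_k$ of the first $t$ calls of Procedure II have norm at most $L$, and

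$$\tfrac\mu2\Psi(m_t)+\Delta_1(a_t,x^*)\le2.\tag{3.11}$$

This is clear for $t=0$. Assume it for $t-1$. Then $\|\hat u_{t-1}\|\le L$, and both $\|m_{t-1}\|$ and $\|c_t\|$ are at most $C\mu^{-1/r}$. Since $\langle w_t,y_t-Ax^*\rangle\ge0$,

$$1\ge\Delta_2(\rho_t,c_t-y_t)\ge\tfrac1{r'}\|\rho_t\|^r-\|\rho_t\|^{r-1}(\|c_t\|+1).$$

Hence $\|w_t\|\le C\mu^{-(r-1)/r}$. By Lemma 2.2(4), the norms of $\nabla\ell_{t-1}$ and of $\nabla\Phi_t(\zeta)$, for $\|\zeta\|\le L$, are at most $C\mu^{-(r-2)/r}$.

Suppose that $z_1,\dots,z_{k-1}$ in the $t$-th call have norm at most $L$. Then so do $\zeta_1,\dots,\zeta_k$, and for small $\mu$

$$\|v_i\|\le\frac{C\mu^{1/r}}{n+1}\le\frac1{n+1}\qquad(i\le k).\tag{3.12}$$

Now (3.2) with $z=x^*$ gives

$$\tfrac1{p'}\|z_k\|^p-\|z_k\|^{p-1}\le\Delta_1(z_k,x^*)\le3+\max_{1\le i\le k}\|z_i\|,$$

so $\|z_k\|\le L$. Thus the whole call stays in the ball of radius $L$.

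It follows that $\|\zeta_{k+1}-\zeta_k\|\le4L/(k+1)$, and Lemma 2.2(4) gives $e_i\le C\mu^{-(r-2)/r}/n$ for $i\le t$. By (3.10) with $z=x^*$, the left side of (3.11) is at most $1+C\mu+C\mu^{2/r}$. This closes the induction for a sufficiently small $\mu=\mu(p,r)$, which we now fix. In particular,

$$\|x\|,\quad\|m_n\|,\quad\max_t\|w_t\|,\quad\sum_te_t,\quad\sum_tP_t\quad\text{are at most }C.\tag{3.13}$$

**Step 4: The residual.** Average the pairs $(z_k,g_k)$ of all calls with weights $\beta_k/n$. This gives $x$, $\bar g$ and $\eta_1$ as in Lemma 2.1. Average the pairs $(y_t,n^{1-r}w_t)$, which lie in the graph of $B_2$, with equal weights. This gives $\bar y$, $\bar g_2$ and $\eta_2$, with $\|\bar g_2\|\le Cn^{1-r}$.

In each call, (3.5) gives $\sum_kk(g_k-v_k)=n(J_1a-J_1a^+)$. Together with (3.12), this shows that $\|\bar g\|\le C/n$. By (3.6),

$$n|Ax-\bar y|=\Big|\theta_n+\sum_t(s_t-\theta_t)\Big|\le2m_n,$$

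so $\|Ax-\bar y\|\le C/n$. Finally, (3.10) with $z=x$ gives

$$C\ge\sum_t\Gamma_t(x)=\frac n\sigma\eta_1+n^r\eta_2+\Big\langle\sum_tw_t,\bar y-Ax\Big\rangle.$$

The last term is bounded and $\eta_1,\eta_2\ge0$. Hence $\eta_1\le Cn^{-2}$ and $\eta_2\le Cn^{-r}$. Lemma 2.1 with $s=r$ gives $\|Ax-MAx\|\le C/n$, and so $\operatorname{cert}(x)\le C/n$.

**Step 5: The number of evaluations.** The calls of Procedure II use $3n^2$ evaluations. For Procedure I, let $G_t=\Delta_2(\rho_{t-1},c_t-y_{t-1})$.

Monotonicity gives $\langle J_2(-y_0),y_0-Ax^*\rangle\ge0$, so $\|y_0\|\le1$ and $G_1\le Cn^r$. By Lemma 3.1, the first call takes at most $Cn^2$ steps.

For $1\le t<n$,

$$c_{t+1}-y_t-\rho_t=(\theta_t-\theta_{t-1})+(s_t-\rho_t)+(\hat u_t-u_t).$$

Clipping at level $m_t$ fixes $\theta_{t-1}$ and is 1-Lipschitz, so

$$|\theta_t-\theta_{t-1}|\le|s_t-\rho_t|+|\theta_{t-1}-\rho_t|.$$

Also $|\rho_t|\le m_{t-1}+|\theta_{t-1}-\rho_t|$. Lemma 2.2(1)–(3) therefore gives

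$$G_{t+1}\le C\big(\Delta_2(\rho_t,s_t)+P_t\big).$$

By (3.8) and (3.13), $\sum_{t\ge2}G_t\le C$. Since $\log^+\tau\le\tau$, the remaining calls take at most $\sum_{t\ge2}(1+n^2G_t)\le Cn^2$ steps. $\square$

We turn to targets $L^b$ with $b<2$. Recall that $E_2^*$ has *type 2* if $\mathbb E\|\sum\pm w_i\|^2\le C\sum\|w_i\|^2$ for all finite families in $E_2^*$, with independent random signs. This holds for $E_2=L^b$, $1<b\le2$. Case (b) below is the usual analysis of (1.2), included for completeness.

**Theorem 3.5.** *Assume (3.1), $r=2$, and one of the following:*

*(a) $E_1=L^p$, $p>2$, and $E_2^*$ has type 2;*

*(b) $E_1$ is 2-uniformly convex and $p=2$.*

*Then there is an algorithm satisfying the conclusion of Theorem 3.4. The constants also depend on the type constant in (a) and on the convexity constant in (b).*

*Proof.* (a) Put $q=p'<2$ and start with $z_0=s_0=0$, $\xi_0=0$, $V_0=0$. For $t=1,\dots,n^2$, compute

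$$\begin{cases}v_t=\mu n^{-2}J^2_{E_1}s_{t-1},\qquad z_t=R(J_1z_{t-1}+v_t),\\ \xi'_t=\xi_{t-1}-v_t,\qquad x_t=\big((\xi'_t)^2+V_{t-1}\big)^{q/2-1}\xi'_t,\\ y_t=MAx_t,\qquad w_t=J_2(Ax_t-y_t),\\ \xi_t=\xi'_t-A^*w_t,\qquad V_t=V_{t-1}+(A^*w_t)^2,\qquad s_t=s_{t-1}+x_t-z_t,\end{cases}$$

where $x_t=0$ wherever $\xi_t'=0$. Return $x=n^{-2}\sum z_t$. With $g_t=J_1z_{t-1}+v_t-J_1z_t\in B_1z_t$, identity (2.1) gives

$$\langle g_t-v_t,z_t-z\rangle\le\Delta_1(z_{t-1},z)-\Delta_1(z_t,z).\tag{3.14}$$

In $L^p$ one has $\|s+h\|^2\le\|s\|^2+2\langle J^2_{E_1}s,h\rangle+(p-1)\|h\|^2$ (see [22]). Hence

$$\sum_{i\le t}\langle v_i,z_i-x_i\rangle+\frac{\mu\|s_t\|^2}{2n^2}\le e_t:=\frac{\mu(p-1)}{2n^2}\sum_{i\le t}\|x_i-z_i\|^2.\tag{3.15}$$

For $F(\alpha)=\frac1q|\alpha|^q$ on $\mathbb R^3$,

$$F(\alpha+h)\le F(\alpha)+\langle\nabla F(\alpha),h\rangle+C(|\alpha|+|h|)^{q-2}|h|^2.$$

This follows from Taylor's formula if $|h|\le|\alpha|/2$, and otherwise all terms are $O(|h|^q)$. Apply it pointwise with $\alpha=(\xi'_t,\sqrt{V_{t-1}},0)$ and $h=(-A^*w_t,0,A^*w_t)$. By concavity of $V\mapsto V^{q/2}$, the remainder is at most $C(V_t^{q/2}-V_{t-1}^{q/2})$. Put $U_t=\frac1q\int(\xi_t^2+V_t)^{q/2}$. Using convexity to pass from $\xi_{t-1}$ to $\xi'_t$, we get

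$$U_t\le U_{t-1}-\langle v_t+A^*w_t,x_t\rangle+C\int\big(V_t^{q/2}-V_{t-1}^{q/2}\big).$$

Therefore

$$\sum_{i\le t}\langle v_i+A^*w_i,x_i-z\rangle\le\langle\xi_t,z\rangle-\tfrac1q\|\xi_t\|^q+C\int V_t^{q/2}.\tag{3.16}$$

Khintchine's inequality and type 2 give

$$\int V_t^{q/2}\le C\,\mathbb E\Big\|A^*\sum_{i\le t}\pm w_i\Big\|^q\le C\Big(\sum_{i\le t}\|w_i\|^2\Big)^{q/2}.$$

Sum (3.14), add (3.15) and (3.16), and use Young's inequality, recalling that $q<2$:

$$\begin{aligned}\sum_{i\le t}\Big[\langle g_i,z_i-z\rangle&+\langle w_i,y_i-Az\rangle+\tfrac12\|w_i\|^2\Big]+\frac{\mu\|s_t\|^2}{2n^2}+\frac{\|\xi_t\|^q}{2q}+\Delta_1(z_t,z)\\&\le C(1+\|z\|^p)+e_t.\end{aligned}\tag{3.17}$$

Suppose that $e_{t-1}\le1$. Then (3.17) with $z=x^*$ bounds $\xi_{t-1}$, $z_{t-1}$ and $v_t$ independently of $\mu$ and $n$. The inequality $|x_t|\le|\xi_t'|^{q-1}$ bounds $x_t$, and (3.14) bounds $z_t$. Thus $e_t-e_{t-1}\le C\mu/n^2$. For a small fixed $\mu$, induction gives $e_t\le1$ for all $t\le n^2$.

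Consequently $\|z_t\|\le C$, $\|s_t\|\le Cn$ and $\sum\|w_t\|^2\le C$. For the averages with equal weights, it follows that

$$\|\bar g\|+\|\bar w\|+\|Ax-\bar y\|\le C/n.$$

Taking $z=x$ in (3.17) now gives $\eta_1+\eta_2\le Cn^{-2}$, and Lemma 2.1 finishes the proof.

(b) Here $\Delta_1(z,z')\ge\frac\mu2\|z-z'\|^2$ for some $\mu>0$ (see [22]). Put $z_0=0$ and, for $t\le n^2$,

$$y_t=MAz_{t-1},\qquad w_t=J_2(Az_{t-1}-y_t),\qquad z_t=R(J_1z_{t-1}-\mu A^*w_t).$$

Let $g_t\in B_1z_t$ be the corresponding element. By (2.1) and Young's inequality,

$$\sum_{i\le t}\Big[\langle g_i,z_i-z\rangle+\mu\langle w_i,y_i-Az\rangle+\tfrac\mu2\|w_i\|^2\Big]+\Delta_1(z_t,z)\le\tfrac12\|z\|^2.$$

The choice $z=x^*$ gives $\|z_t\|\le C$ and $\sum\|w_t\|^2\le C$. The last paragraph of (a) then applies to $x=n^{-2}\sum z_t$. $\square$

The certificate (2.2) lets us remove the normalization (3.1).

**Corollary 3.6.** *Let the spaces be as in Theorem 3.4 or Theorem 3.5. This includes $E_1=L^a$, $E_2=L^b$ for all $1<a,b<\infty$, with $p=\max\{a,2\}$ and $r=\max\{b,2\}$. Suppose that $\Omega\ne\emptyset$, and put*

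$$\Lambda_*=\max\{1,\|A\|,\operatorname{dist}(0,\Omega)\}.$$

*There is a deterministic algorithm, not using $\Lambda_*$, which for each $\varepsilon\in(0,1]$ stops after at most $C\Lambda_*^{2p}\varepsilon^{-2}$ evaluations and returns $x$ with $\operatorname{res}(x)\le\varepsilon$.*

*Proof.* For $\Lambda\ge1$, consider the data

$$A'=A/\Lambda,\qquad B_1'z=\Lambda^{1-p}B_1(\Lambda z),\qquad B_2'y=\Lambda^{2-2r}B_2(\Lambda^2y).$$

Their resolvents are $\Lambda^{-1}N^{B_1}(\Lambda\,\cdot)$ and $\Lambda^{-2}M(\Lambda^2\,\cdot)$. Their solution set is $\Omega/\Lambda$, and $\oper{res}(\Lambda x')\le\Lambda^p\operatorname{res}'(x')$, where $\operatorname{res}'$ is the residual of the new data.

Run the algorithm on these data with $n=\lceil C\Lambda^p/\varepsilon\rceil$, and abort it if it exceeds $Cn^2$ evaluations. Accept $x=\Lambda x'$ if the output satisfies $\operatorname{cert}(x')\le\varepsilon\Lambda^{-p}$. An accepted point has $\operatorname{res}(x)\le\varepsilon$, and the run is accepted whenever $\Lambda\ge\Lambda_*$. Try $\Lambda=1,2,4,\dots$ and sum the costs. $\square$

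## 4 Several operators and strong convergence

**Corollary 4.1.** *For $j=1,\dots,k$, let $A_j:E_1\to L^r(\nu_j)$ be bounded and linear, and let $B_{2,j}$ be maximal monotone on $L^r(\nu_j)$, with metric resolvent $M_j$. Suppose that the system $0\in B_1x$, $0\in B_{2,j}A_jx$ $(1\le j\le k)$ has a solution. Then $O(\varepsilon^{-2})$ evaluations of each mapping give a point $x$ such that $(x,0)$ is within $\varepsilon$ of the graph of $B_1$ and*

$$\sum_j\|A_jx-M_jA_jx\|^r\le\varepsilon^r.$$

*Proof.* The $\ell^r$-sum of the spaces $L^r(\nu_j)$ is an $L^r$ space whose duality mapping acts coordinatewise. So the metric resolvent of $\prod_jB_{2,j}$ is $\prod_jM_j$. Apply Corollary 3.6 with $A=(A_j)_j$. $\square$

**Theorem 4.2.** *Let $E_1=L^p(\nu_1)$, $E_2=L^p(\nu_2)$, $r=p\ge2$, and assume (3.1). Let $x^\dagger$ be the solution of least norm. For $\varepsilon\in(0,1]$ and an integer $k\ge1$, at most $Ck\varepsilon^{-2}$ evaluations give $x_{\varepsilon,k}$ with*

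$$\operatorname{res}(x_{\varepsilon,k})\le\varepsilon,\qquad\|x_{\varepsilon,k}\|\le\|x^\dagger\|+2^{-k}+\varepsilon.$$

*If $\varepsilon\to0$ and $k\to\infty$, however slowly, then $x_{\varepsilon,k}\to x^\dagger$ strongly.*

*Proof.* Add the constraint $\|x\|\le\tau$ as in Corollary 4.1, using the identity operator and the normal cone of the ball. Perform the run with $\Lambda=2$ from the proof of Corollary 3.6. It is accepted whenever $\tau\ge\|x^\dagger\|$. Any accepted point has residual at most $\varepsilon$ and norm at most $\tau+\varepsilon$.

Start with the accepted value $\tau=1$ and bisect $[0,1]$ a total of $k$ times. This gives an accepted value $\tau\le\|x^\dagger\|+2^{-k}$.

As $\varepsilon\to0$ and $k\to\infty$, every weak cluster point of the outputs lies in $\Omega$ and has norm at most $\|x^\dagger\|$, so it equals $x^\dagger$. Uniform convexity then gives strong convergence. $\square$

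## 5 An example showing optimality

A *deterministic algorithm* chooses each query, and its output, as an arbitrary function of the previous answers. The example below uses the resisting oracle method of Nemirovski and Yudin [17] and a shift-type mapping, as in lower bounds for fixed point iterations [18]. One additional coordinate records how far the tail of the shift is from its fixed point, and the second inclusion tests this coordinate.

**Theorem 5.1.** *Let $E_1$ be infinite dimensional, $E_2\ne\{0\}$, $p\ge2$ and $n\ge1$. For every deterministic algorithm that evaluates $N^{B_1}$ at most $n$ times, there are data satisfying (3.1) on which its output $x$ obeys*

$$\operatorname{res}(x)\ge2^{-p-7}n^{-1/2}.$$

*This remains true if $A$ and $B_2$ are given to the algorithm in advance.*

*Proof.* Put $s=1/(8\sqrt n)$ and $c=2^{2-p}$. Choose $\delta\in(0,1]$ so small that

$$(1-s^2)(1+2\delta\sqrt{2n})\le\sqrt{1-s^2},\qquad16n\delta\le s.$$

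**Step 1: The space.** By Dvoretzky's theorem [9], $E_1$ has a subspace $G$ of dimension $3n+3$ with an inner product $(\cdot,\cdot)$ whose norm satisfies

$$|z|\le\|z\|\le(1+\delta^2)^{1/(2p)}|z|\qquad(z\in G).$$

Let $\mathbf Jz\in G$ represent the restriction of $J_1z$ to $G$. If $|z|=1$, then $(\mathbf Jz,z)\ge1$ and $|\mathbf Jz|^2\le1+\delta^2$. By homogeneity,

$$\big|\mathbf Jz-|z|^{p-2}z\big|\le\delta|z|^{p-1}\qquad(z\in G).\tag{5.1}$$

Fix orthonormal $e_0,e_*\in G$, and let $G_0$ be the orthogonal complement of $e_0$ in $G$. Extend $(\cdot,e_*)$ to a functional $\varphi\in E_1^*$ with $\|\varphi\|\le1$. Put $Ax=\varphi(x)y_*$ for a unit vector $y_*\in E_2$, and let $B_2$ be the normal cone of $\{0\}$. Then $M=0$.

For a nonexpansive mapping $T$ of $(G_0,|\cdot|)$, let $B^T$ be the operator with graph

$$\Big\{\big(\tfrac12e_0+a+Ta,\ g\big):\ a\in G_0,\ g\in E_1^*,\ g|_{G_0}=c\,(a-Ta,\cdot)\Big\}.$$

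The pairs $(a+Ta,c(a-Ta))$ form a maximal monotone graph in $G_0$ by Minty's theorem. Since any functional vanishing on $G_0$ may be added to $g$, a pair monotonically related to $B^T$ has its first entry in $\frac12e_0+G_0$. Hence $B^T$ is maximal monotone.

**Step 2: The operator.** Let $e_1,\dots,e_{2n}\in G_0$ be orthonormal and orthogonal to $e_*$. Put

$$\psi_i(a)=\big((a,e_i)-\delta(1+2|a|)\big)_+,\qquad F_k(a)=se_1+(1-s^2)\sum_{1\le i<k}\psi_i(a)e_{i+1}.$$

For $k\le2n$, the mapping $F_k$ has Lipschitz constant at most $\sqrt{1-s^2}$.

Let $a^*=\sum_{i=1}^{2n}a_i^*e_i$ be the fixed point of $F_{2n}$. Its coordinates do not depend on the choice of the $e_i$. We have $a_1^*=s$ and $0\le a_i^*\le s$, so $|a^*|^2\le1/32$. Thus $a^*_{i+1}\ge a^*_i-s^3-2\delta$, and every $a_i^*$ is at least $s/2$. Set

$$f=n^{-1/2}\sum_{i=n+1}^{2n}e_i,\qquad\beta=(a^*,f)\in\big[\tfrac1{16},\tfrac18\big],$$

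$$Ta=F_{2n}(a)+s\big(\beta-(a,f)\big)e_*.$$

Then $T$ is nonexpansive and fixes $a^*$. With $B_1=B^T$, the point $x^*=\frac12e_0+2a^*$ solves (1.1). Since $|x^*|^2\le3/8$, we have $\|x^*\|\le1$.

**Step 3: Choice of the directions.** We may assume that exactly $n$ queries are made. Let $x_k$ be the $k$-th one. Choose a unit vector $e_k\in G_0$ with $\langle J_1x_k,e_k\rangle=0$, orthogonal to $e_*$, to $e_1,\dots,e_{k-1}$, and to the vectors $a^{(1)},\dots,a^{(k-1)}$ defined at the earlier queries.

Answer with the relative resolvent of $B^{T_k}$, where $T_k=F_k+s\beta e_*$. The answer has the form $z=\frac12e_0+a+T_ka$, and we put $a^{(k)}=a$. Testing the resolvent equation on $e_k$ gives

$$(\mathbf Jz,e_k)+c\,(a-T_ka,e_k)=0.$$

Let $\omega=|z|^{p-2}$, so that $\omega\ge c$. By (5.1),

$$(\omega+c)(a,e_k)\le-(\omega-c)(T_ka,e_k)+\delta\omega|z|.$$

Since $(T_ka,e_k)\ge0$ and $|z|\le1+2|a|$, it follows that $\psi_k(a^{(k)})=0$.

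After the output $x$ is produced, let $x'$ be its nearest point in $G$. Choose orthonormal $e_{n+1},\dots,e_{2n}\in G_0$ orthogonal to $e_*$, $e_1,\dots,e_n$, $a^{(1)},\dots,a^{(n)}$ and $x'$. The dimension of $G$ allows all these choices.

Now $\psi_i(a^{(k)})=0$ for $i\ge k$, and $(a^{(k)},f)=0$. Hence $Ta^{(k)}=T_ka^{(k)}$, and all answers agree with the resolvent of $B_1=B^T$.

**Step 4: The residual.** Let $\varepsilon>\operatorname{res}(x)$. Then $|\varphi(x)|\le\varepsilon$, and there are $z=\frac12e_0+a+Ta$ and $g\in B_1z$ with $\|z-x\|\le\varepsilon$ and $\|g\|\le\varepsilon$. Since $|z-x'|\le2\varepsilon$, we get

$$|(z,f)|\le2\varepsilon,\qquad|(z,e_*)|\le2\varepsilon,\qquad|a-Ta|\le2\varepsilon/c.$$

As $c\le1$, these inequalities give

$$(a,f)\le2\varepsilon/c,\qquad s\big(\beta-(a,f)\big)=(Ta,e_*)\le2\varepsilon/c.$$

Therefore $s\beta\le4\varepsilon/c$, and so $\varepsilon\ge cs/64=2^{-p-7}n^{-1/2}$. $\square$

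Consider any pair of spaces covered by Theorem 3.4 or Theorem 3.5, with $E_1$ infinite dimensional and $E_2\ne\{0\}$. Together with Theorem 5.1, these results show that the worst-case deterministic cost of (1.1) under (3.1) has exact order $\varepsilon^{-2}$.

**Remark 5.2.** The proof of Theorem 3.4 uses the fact that the duality mapping of exponent $r$ acts pointwise on $L^r$. This is the mapping used in [6, 13] for $L^p\to L^p$. We do not know whether the same order is attainable when the metric resolvent is built from the normalized duality mapping of $L^r$, $r>2$.

## References

[1] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer and J. Temme, "A trajectorial interpretation of Doob's martingale inequalities", Ann. Appl. Probab., vol. 23, pp. 1494–1505, 2013.

[2] J. Y. Bello Cruz and Y. Shehu, "An iterative method for split inclusion problems without prior knowledge of operator norms", J. Fixed Point Theory Appl., vol. 19, pp. 2017–2036, 2017.

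[3] R. S. Burachik and B. F. Svaiter, "ε-enlargements of maximal monotone operators in Banach spaces", Set-Valued Anal., vol. 7, pp. 117–132, 1999.

[4] C. Byrne, Y. Censor, A. Gibali and S. Reich, "The split common null point problem", J. Nonlinear Convex Anal., vol. 13, pp. 759–775, 2012.

[5] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space", Numer. Algorithms, vol. 8, pp. 221–239, 1994.

[6] P. Cholamjiak, S. Suantai and P. Sunthrayuth, "An iterative method with residual vectors for solving the fixed point and the split inclusion problems in Banach spaces", Comput. Appl. Math., vol. 38, Paper No. 12, 2019.

[7] I. Cioranescu, *Geometry of Banach spaces, duality mappings and nonlinear problems*, Dordrecht: Kluwer, 1990.

[8] J. Duchi, E. Hazan and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization", J. Mach. Learn. Res., vol. 12, pp. 2121–2159, 2011.

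[9] A. Dvoretzky, "Some results on convex bodies and Banach spaces", in *Proc. Internat. Sympos. Linear Spaces*, Jerusalem, 1961, pp. 123–160.

[10] D. J. Foster, A. Rakhlin and K. Sridharan, "Online learning: sufficient statistics and the Burkholder method", in *Conference on Learning Theory*, 2018.

[11] B. Halpern, "Fixed points of nonexpanding maps", Bull. Amer. Math. Soc., vol. 73, pp. 957–961, 1967.

[12] T. Hohage and C. Homann, "A generalization of the Chambolle–Pock algorithm to Banach spaces with applications to inverse problems", arXiv:1412.0126, 2014.

[13] A. Kumar and E. Tamrakar, "Inertial algorithm for solving split inclusion problem in Banach spaces", Cubo, vol. 25, no. 1, pp. 67–88, 2023.

[14] G. Lan and Y. Zhou, "Conditional gradient sliding for convex optimization", SIAM J. Optim., vol. 26, pp. 1379–1409, 2016.

[15] G. López, V. Martín-Márquez, F. Wang and H. K. Xu, "Solving the split feasibility problem without prior knowledge of matrix norms", Inverse Probl., vol. 28, no. 8, 2012.

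[16] A. Moudafi, "Split monotone variational inclusions", J. Optim. Theory Appl., vol. 150, pp. 275–283, 2011.

[17] A. S. Nemirovski and D. B. Yudin, *Problem complexity and method efficiency in optimization*, New York: Wiley, 1983.

[18] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations", in *International Conference on Machine Learning*, 2022.

[19] A. Rakhlin and K. Sridharan, "Optimization, learning, and games with predictable sequences", in *Advances in Neural Information Processing Systems 26*, 2013.

[20] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow", in *ACM Symposium on Theory of Computing*, 2017, pp. 452–460.

[21] M. V. Solodov and B. F. Svaiter, "An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions", Math. Oper. Res., vol. 25, pp. 214–230, 2000.

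[22] H. K. Xu, "Inequalities in Banach spaces with applications", Nonlinear Anal., vol. 16, pp. 1127–1138, 1991.
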